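# Robust Bunching or Lucky Bunching? Limits of the Tobit Estimator Without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertanha, McCallum, and Seegert (2023) estimate the elasticity at a tax kink with a mid-censored Tobit. They give conditions, weaker than normality of ability, under which it is consistent and fits the income distribution. We fix a population with positive, continuous conditional densities and finite variances, and ask whether this robustness survives changes in the kink and the elasticity.

With finitely supported covariates, for almost every kink and elasticity, consistency and fit imply that the normal model has the correct bunching probability, and the correct density on each side of the kink, at every value of the regression index. With general covariates having all moments, smooth densities, and fixed coefficients, consistency and fit for arbitrarily small elasticities force normality at every accumulation point of the kinks where they hold.

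Dropping the fit requirement helps little. With finitely supported covariates and analytic densities, the untruncated Tobit elasticity is inconsistent for almost every kink and elasticity, unless ability is exactly normal given an index.

Exceptions do occur. Given finitely many tax schedules and enough index values, we construct non-normal populations for which the untruncated Tobit is consistent and fits at every elasticity.

## 1 Introduction

A kink in a tax schedule collects taxpayers of different abilities at one income. Since Saez (2010) and Chetty et al. (2011), economists have used the size of this group to measure responses to taxation. The measurement requires a restriction on the distribution of ability, without which the elasticity is not identified (Blomquist et al., 2021).

Bertanha, McCallum, and Seegert (2023), henceforth BMS, obtain such a restriction from covariates. They write bunching as a regression censored in the middle and estimate it by Tobit. Their Lemma 1 says that ability need not be conditionally normal. It suffices that the unconditional distribution belong to an identifying family of normal mixtures and that the fitted income distribution equal the observed one. Their Assumption 2(ii) guarantees this equality, and they solve numerically for non-normal populations that satisfy it. They advise checking the fit against the histogram of income in a range of windows around the kink.

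These conditions involve the location of the kink and the unknown elasticity as well as the distribution of ability. Each of the non-normal examples is built for one kink and one elasticity. A researcher would like to know whether any non-normal population makes the method work without being tuned to these two numbers.

This paper makes three contributions. Throughout, the population has positive, continuous conditional densities and finite variances (Assumption 1). We say that the Tobit *passes* when the true elasticity solves its likelihood equations and its fitted income distribution is exact. Both parts of BMS's lemma imply that it passes.

Our first contribution is to show that passing forces normality where bunching takes place, in three settings.

- Let the covariates have all moments and the densities be smooth. If the Tobit passes, with fixed coefficients, for arbitrarily small elasticities at each kink of a set, then ability is normal at every accumulation point of that set (Theorem 1).
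- Let the covariates have finite support, as in BMS's application. Outside a null set of kinks and elasticities, passing implies that the bunching probability and both density limits at the kink are correctly specified at every value of the index (Theorem 2).
- Fix one schedule whose net-of-tax rates do not multiply to one. Passing with fixed coefficients for all small elasticities and windows forces normality in a neighborhood of the kink (Theorem 3).

Our second contribution limits every possible replacement for BMS's lemma for the untruncated Tobit. We ask only that the elasticity estimate be consistent, and allow a poor fit and coefficients that move with the kink. With finitely supported covariates, or one bounded covariate, consistency at all kinks and elasticities implies that ability is normal given an index (Theorem 4). With finitely supported covariates and analytic densities, consistency on any set of positive measure implies the same (Corollary 1).

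Our third contribution is an example showing how much robustness remains. For any finite list of schedules and sufficiently many index values, there is an analytic population, non-normal almost everywhere, for which the untruncated Tobit passes at every elasticity (Theorem 5). When the upper tax rate is zero and the number of covariates is fixed, the largest possible number of such kinks is of the same order as the number of index values.

It is well known that non-normal errors can make the classical Tobit inconsistent (Arabmazar and Schmidt, 1982; Goldberger, 1983). Those papers compute the bias under particular error distributions. They leave open whether some other distribution, with arbitrary dependence between errors and covariates, restores consistency. Special designs can do so: see Ruud (1986) for slopes up to scale and Bykhovskaya and Duffy (2025) for a dynamic Tobit near a unit root. Our theorems cover every population in the stated classes. In this respect they resemble the characterization of the normal law by maximum likelihood (Teicher, 1961) and the converse theorems of Gourieroux, Monfort, and Trognon (1984).

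Recent work on bunching develops other restrictions. Pollinger (2023) and Song (2025) use analytic densities, Goff (2026) derives bounds from concavity conditions, and Huang (2026) finds minimax rates for shrinking kinks. To our knowledge, BMS's lemma is the only robustness result for the mid-censored Tobit, and no converse has been given.

Section 2 sets up the model. Section 3 contains the necessary conditions and Section 4 the example. Section 5 draws implications for the Earned Income Tax Credit (EITC), and Section 6 concludes. Proofs are in Appendix A.

## 2 Bunching as a Censored Regression

### 2.1 Model Setup

Let $n^*$ be log ability, $k$ the log kink, and $\varepsilon>0$ the elasticity. Let $s_0>s_1$ be the log net-of-tax rates below and above the kink. In the iso-elastic model, log income is

$$
y=\begin{cases}n^*+\varepsilon s_0,& n^*<a,\\ k,& a\le n^*\le b,\\ n^*+\varepsilon s_1,& n^*>b,\end{cases}
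\qquad a=k-\varepsilon s_0,\quad b=k-\varepsilon s_1 .
$$

Tax rates are fixed unless we say otherwise. The map $(k,\varepsilon)\mapsto(a,b)$ is then a linear bijection from $\mathbb R\times(0,\infty)$ onto $\{a<b\}$.

The researcher observes $y$ and a row vector $X$ consisting of a constant and $d$ covariates. A *population* is a joint distribution of $(n^*,X)$. It stays fixed when $k$ or $\varepsilon$ changes. We maintain the following assumption.

**Assumption 1.** *$\mathbb E[n^{*2}]$ is finite, and $\mathbb E[X'X]$ is finite and nonsingular. The density $f(t\mid x)$ of $n^*$ given $X=x$ is positive and continuous in $t\in\mathbb R$. On compact sets of $t$, it is bounded uniformly in $x$.*

We write $f(t)$ for the unconditional density of $n^*$.

### 2.2 The Mid-Censored Tobit

The Tobit treats $n^*$ given $X$ as $N(X\beta,\sigma^2)$. It uses observations with $|y-k|<h$, that is, with $n^*\in W=(a-h,b+h)$. The untruncated estimator has $h=\infty$.

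For a candidate elasticity $e>0$ and coefficients $(\beta,\sigma)$, reparametrize in the manner of Olsen (1978):

$$
\tau=1/\sigma,\qquad X\gamma=\tau\{X\beta+(e-\varepsilon)s_0\},\qquad \delta=\tau(e-\varepsilon)(s_0-s_1).
$$

Thus $e=\varepsilon$ exactly when $\delta=0$. Let $\Phi$ and $\phi$ be the standard normal CDF and density, and put $p_x(l,r)=\Phi(\tau r+\delta-x\gamma)-\Phi(\tau l-x\gamma)$. Up to constants, the expected log-likelihood is

$$
\begin{aligned}
Q(\gamma,\tau,\delta)={}&\mathbb E\Big[\mathbb I\{n^*\in W\setminus[a,b]\}\Big(\log\tau-\tfrac12\big(\tau n^*-X\gamma+\delta\,\mathbb I\{n^*>b\}\big)^2\Big)\Big]\\
&+\mathbb E\big[\mathbb I\{a\le n^*\le b\}\log p_X(a,b)\big]-\mathbb E\big[\mathbb I\{n^*\in W\}\log p_X(a-h,b+h)\big].
\end{aligned}\tag{1}
$$

When $h=\infty$, the last term vanishes and the quadratic term is negative definite. The log of a normal interval probability is concave in the endpoints (Pratt, 1981). Hence $Q$ is strongly concave. It tends to $-\infty$ at the boundary of its domain, so it has a unique maximizer, which is interior. The corresponding elasticity $e^*(k,\varepsilon)$ is the probability limit of the untruncated estimator.

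### 2.3 Consistency and Fit

Given $(\beta,\sigma)$, call $V=X\beta$ the *index*. Write $\phi_\sigma(t)=\phi(t/\sigma)/\sigma$, and define

$$
\Pi_v(l,r)=\int_l^r\phi_\sigma(t-v)\,dt,\qquad
\mu(dv)=\frac{\mathbb P(V\in dv,\ n^*\in W)}{\Pi_v(a-h,b+h)},\qquad
g(t)=\int\phi_\sigma(t-v)\,\mu(dv).
$$

On $W$, the Tobit's fitted joint distribution of $(n^*,V)$ is $\phi_\sigma(t-v)\,\mu(dv)\,dt$, and its fitted density of $n^*$ is $g$.

**Definition 1.** The Tobit *passes* at $(k,\varepsilon,h)$ with coefficients $(\beta,\sigma)$ if

1. $(\varepsilon,\beta,\sigma)$ is a stationary point of the expected log-likelihood; and
2. the fitted distribution of $y$ in the window is the true one, that is, $g=f$ on $W\setminus[a,b]$.

The total bunching mass then also matches, since $f$ and $g$ have the same integral over $W$.

**Definition 2.** Ability is *normal at $t$* if $f(t\mid v)\,\mathbb P(V\in dv)=\phi_\sigma(t-v)\,\mu(dv)$, where $f(t\mid v)$ is the density of $n^*$ given $V=v$.

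For $h=\infty$, this says that $f(t\mid V)=\phi_\sigma(t-V)$ almost surely. For finite $h$, it says that the density given $V$ and the window agrees at $t$ with the truncated normal density that the Tobit assumes.

## 3 Limits to Robustness

### 3.1 Small Elasticities

A researcher does not know $\varepsilon$ and would want the method to work at least when $\varepsilon$ is small. Without normality, this can happen only at isolated kinks.

**Theorem 1.** *Suppose $X$ has finite moments of all orders. Suppose $f(t\mid x)$ is infinitely differentiable in $t$, with each derivative bounded uniformly in $x$ on compact sets of $t$. Fix $h\in(0,\infty]$ and $(\beta,\sigma)$. Let $\mathcal K$ be the set of $k$ such that the Tobit passes at $(k,\varepsilon,h)$ with these coefficients for some sequence $\varepsilon\downarrow0$. Then ability is normal at every accumulation point $k_0$ of $\mathcal K$.*

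The conclusion is unambiguous because all passing pairs $(k,\varepsilon)$ near $(k_0,0)$ share the same $\mu$.

For intuition, expand the likelihood equations in powers of $\varepsilon$. The leading terms require $\mathbb E[V\mid n^*]$ to take its value under the normal model, which is given by Tweedie's formula (Efron, 2011). Later terms involve successively higher moments of $V$ given $n^*$. Each new moment enters with a coefficient proportional to an even-indexed Bernoulli number. None of these numbers is zero, so every moment is pinned down.

### 3.2 Discrete Covariates

With discrete covariates we need neither small elasticities, nor smoothness, nor fixed coefficients.

**Theorem 2.** *Suppose $X$ has finite support, and fix $h\in(0,\infty]$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R\times(0,\infty)$ with the following property. If $(k,\varepsilon)\notin\mathcal N$ and the Tobit passes at $(k,\varepsilon,h)$ with any coefficients, then ability is normal at $a$ and at $b$, and*

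$$
\mathbb P\big(y=k\mid V=v,\ |y-k|<h\big)=\frac{\Pi_v(a,b)}{\Pi_v(a-h,b+h)}\qquad\text{for every value } v \text{ of } V. \tag{2}
$$

BMS's lemma lets errors in different covariate cells offset one another. The likelihood weights these errors by $\phi_\sigma(b-v)/\Pi_v(a,b)$. The weights change with the bunching interval in algebraically independent ways, so a cancellation cannot persist on a set of intervals of positive measure.

### 3.3 Several Truncation Windows

The next result keeps the schedule fixed and varies the window, as BMS recommend.

**Theorem 3.** *Suppose $s_0+s_1\ne0$, and fix $k$ and $\bar\varepsilon,\bar h>0$. If the Tobit passes at $(k,\varepsilon,h)$ with the same coefficients for all $0<\varepsilon<\bar\varepsilon$ and $0<h<\bar h$, then ability is normal at every point of $(k-\bar h,k+\bar h)$.*

Here too $\mu$ is the same for all the windows. The reason for the result is that truncation reweights the covariates. An exact unconditional fit therefore reveals the probability of the window at each value of the index.

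### 3.4 Consistency Without Fit

One might hope to improve on BMS by giving up the fit and asking only for the right elasticity.

**Theorem 4.** *Let $h=\infty$ and let $X$ be bounded. Suppose that at least one of the following holds:*

1. *$X$ has finite support;*
2. *$d=1$;*
3. *the limiting Tobit coefficients do not depend on $(k,\varepsilon)$.*

*If $e^*(k,\varepsilon)=\varepsilon$ for all $k$ and all $\varepsilon>0$, then there are $\beta$ and $\sigma$ such that $n^*$ given $X\beta$ is $N(X\beta,\sigma^2)$.*

When $x\mapsto x\beta$ is one-to-one on the support of $X$, the conclusion says that the Tobit is correctly specified. It is then also sufficient for consistency.

**Corollary 1.** *Let $h=\infty$. Suppose $X$ has finite support and each $f(\cdot\mid x)$ is real analytic on $\mathbb R$. Then either $n^*$ given $X\beta$ is $N(X\beta,\sigma^2)$ for some $(\beta,\sigma)$, or $e^*(k,\varepsilon)\ne\varepsilon$ for Lebesgue-almost every $(k,\varepsilon)$.*

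## 4 Robustness at Finitely Many Tax Schedules

The results so far leave room for a non-normal population that passes at isolated kinks, in one window, for all elasticities. Such populations exist.

**Theorem 5.** *Let $h=\infty$. Fix $(\beta,\sigma)$ and a distribution of $X$ as in Assumption 1.*

*(i) Take any $J\ge1$ schedules $(k_j,s_{0j},s_{1j})$. Suppose the support of $X\beta$ has more than $d+1+2J(d+3)$ points. Then there is a population satisfying Assumption 1, with real-analytic conditional densities, such that:*

- *$\mathbb P(n^*\le t)=\mathbb E[\Phi((t-X\beta)/\sigma)]$ for all $t$;*
- *at each of the $J$ schedules and every $\varepsilon>0$, the Tobit passes and its probability limit is $(\varepsilon,\beta,\sigma)$;*
- *ability is normal only at a discrete set of points, which contains none of the $k_j$.*

*(ii) Suppose $X\beta$ takes exactly $m$ values and $s_1=0$. If, for some population, the Tobit passes with coefficients $(\beta,\sigma)$ at $m+2$ distinct kinks for every $\varepsilon>0$, then ability is normal at every point below the lowest kink.*

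Part (i) extends the numerical examples of BMS from one elasticity to all elasticities. It also shows that Theorem 1 cannot cover isolated kinks and that the null set in Theorem 2 cannot be removed.

When $s_1=0$, the two parts bound the number of kinks at which an almost everywhere non-normal population can pass, with fixed coefficients, for all elasticities. The maximum lies between $\lfloor(m-d-2)/(2d+6)\rfloor$ and $m+1$.

## 5 Implications for the EITC

BMS study the first EITC kink, where $s_0=\log1.34$ and $s_1=0$. All their covariates are indicators. Setting optimization frictions aside, as their theory does, this design meets the requirements that Theorems 2 and 3 place on covariates and tax rates.

Theorem 3 bears on the practice of inspecting the fit as the window narrows. Exact consistency and fit, with stable coefficients, for all small windows and elasticities cannot be had under an assumption weaker than normality near the kink given the index.

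Theorem 2 supplies an additional check. A researcher can group taxpayers by the fitted index and compare actual with predicted bunching shares, as in (2). Index-based checks are familiar for the classical Tobit (see Li et al., 2026). In light of BMS's lemma, one might dismiss a discrepancy as harmless whenever the overall histogram fits. Outside a null set, however, a discrepancy in the population means that the lemma does not apply.

We have not re-estimated the EITC elasticities. Our theorems concern exact consistency and do not say that the bias in this application is large.

## 6 Conclusion

With enough covariate values, the untruncated mid-censored Tobit can be consistent without normality for every elasticity at finitely many tax schedules. With discrete covariates and analytic densities, it cannot be consistent on a set of kinks and elasticities of positive measure unless ability is normal given an index. Applied work should therefore treat normality given the index as a substantive assumption and examine it directly.

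Three questions remain open: whether Theorem 2 holds for continuous covariates, whether Theorem 4 holds for several continuous covariates with moving coefficients, and how large the bias can be when the fit is only approximate.

## A Appendix

We write $n$ for $n^*$. Whenever $(\beta,\sigma)$ is fixed, we divide $n,y,k,h,s_0,s_1,\beta$ by $\sigma$, so that $\sigma=1$.

### A.1 Likelihood Equations

Define

$$
R_+(b)=\mathbb E[(n-V)\mathbb I\{b<n<b+h\}]+f(b+h),\qquad
R_-(a)=\mathbb E[(V-n)\mathbb I\{a-h<n<a\}]+f(a-h),
$$

omitting the density terms when $h=\infty$.

**Lemma A.1.** *If the Tobit passes, then $f=g$ on the closure of $W\setminus[a,b]$, and*

$$
\mathbb E\Big[\mathbb I\{a\le n\le b\}\frac{\phi(b-V)}{\Pi_V(a,b)}\Big]=R_+(b), \tag{A.1}
$$

$$
\mathbb E\Big[\mathbb I\{a\le n\le b\}\frac{\phi(a-V)}{\Pi_V(a,b)}\Big]=R_-(a). \tag{A.2}
$$

*For $h=\infty$, both equations follow from stationarity alone.*

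**Proof.** For $l\le t\le r$, the ratio $\phi(t-v)/\Pi_v(l,r)$ is $O(1+|v|)$, locally uniformly in $l<r$. This justifies differentiating (1) under the expectation. It also makes $g$ continuous on the closure of $W$. Since $f$ is continuous, the first claim follows.

At $(\gamma,\tau,\delta)=(\beta,1,0)$,

$$
\partial_\delta Q=-\mathbb E[(n-V)\mathbb I\{b<n<b+h\}]+\mathbb E\Big[\mathbb I\{a\le n\le b\}\frac{\phi(b-V)}{\Pi_V(a,b)}\Big]-g(b+h).
$$

With $\gamma_0$ the intercept,

$$
\partial_\delta Q+\partial_{\gamma_0}Q=\mathbb E[(n-V)\mathbb I\{a-h<n<a\}]+\mathbb E\Big[\mathbb I\{a\le n\le b\}\frac{\phi(a-V)}{\Pi_V(a,b)}\Big]-g(a-h).
$$

Both expressions vanish. The $g$ terms are absent if $h=\infty$, and otherwise equal the corresponding values of $f$. ∎

**Lemma A.2.** *If $\int\phi(t-v)\mu(dv)=\int\phi(t-v)\tilde\mu(dv)<\infty$ on an open interval, then $\mu=\tilde\mu$.*

**Proof.** Take $t_0$ in the interval. The finite measures $\phi(t_0-v)\mu(dv)$ and $\phi(t_0-v)\tilde\mu(dv)$ have the same finite moment generating function near zero. ∎

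### A.2 Small Elasticities - Proof of Theorem 1

**Step 1: a common normal model.** Consider only passing pairs $(k,\varepsilon)$ close to $(k_0,0)$. Their intervals $(a-h,a)$ contain a common open interval, so by Lemma A.2 they share one measure $\mu$. Their windows contain a common open interval $I$ around $k_0$. Among these pairs are some for which $[a,b]$ shrinks to $\{k_0\}$. By continuity, $f=g$ on $I$.

For $t\in I$, put

$$
\Delta_t(dv)=f(t\mid v)\,\mathbb P(V\in dv)-\phi(t-v)\,\mu(dv),\qquad N_j(t)=\int v^j\,\Delta_t(dv).
$$

Then $N_0=0$. Each $N_j$ is smooth, and the absolute moments of $\Delta_t$ are locally bounded. For the first term of $\Delta_t$ this follows from the hypotheses. For the second it follows because the Laplace transform that defines $g$ converges on $I$. The functions $\alpha_\pm=R_\pm-g$ are also smooth on $I$.

**Step 2: rewriting the equations.** Let $\ell=(b-a)/2$ and $c=(a+b)/2$. For a function $\psi(z,\ell)$, write

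$$
\langle\psi\rangle=\frac1{2\ell}\int_a^b\!\int\psi\big(\ell(v-c),\ell\big)\,\Delta_t(dv)\,dt .
$$

Set

$$
Z(z,\ell)=\int_0^1\cosh(zr)\,e^{-\ell^2r^2/2}\,dr,\qquad
C=\frac{e^{-\ell^2/2}\cosh z}{Z},\qquad \Lambda=\frac{\partial_zZ}{Z}.
$$

With $z=\ell(v-c)$ we have $\Pi_v(a,b)=2\ell\,\phi(v-c)Z$. The weights in (A.1) and (A.2) are therefore $e^{\pm z-\ell^2/2}/(2\ell Z)$. Integrated against $\phi(t-v)\mu(dv)\,dt$ over $a\le t\le b$, they give $g(b)$ and $g(a)$.

Integration by parts gives $e^{-\ell^2/2}\sinh z/Z=z-\ell^2\Lambda$. Adding and subtracting (A.1) and (A.2) thus yields

$$
\langle C\rangle=\tfrac12\{\alpha_+(b)+\alpha_-(a)\},\qquad
\langle z\rangle-\ell^2\langle\Lambda\rangle=\tfrac12\{\alpha_+(b)-\alpha_-(a)\}. \tag{A.3}
$$

**Step 3: expansion in $\ell$.** Since $Z\ge e^{-\ell^2/2}\sinh z/z$, we have $0<C\le1+|z|$. Also $|\Lambda|\le1$. Let $\psi$ be one of $C$, $\Lambda$, $z$, and let $\psi_i(\ell)$ be its Taylor coefficients in $z$ at zero. For each $q\ge0$,

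$$
\Big|\psi(z,\ell)-\sum_{i\le q}\psi_i(\ell)z^i\Big|\le K_q|z|^{q+1}\qquad(z\in\mathbb R,\ 0\le\ell\le1).
$$

This follows from smoothness when $|z|\le1$ and from the linear bound otherwise. Hence

$$
\langle\psi\rangle=\sum_{i\le q}\psi_i(\ell)\,\ell^i\sum_{r\le i}\binom ir(-c)^{i-r}\frac1{2\ell}\int_a^bN_r(t)\,dt+O(\ell^{q+1}).
$$

Each of $a,b,c$ equals $k$ plus a constant multiple of $\ell$. So for fixed $k\in I$, $\langle\psi\rangle$ has an asymptotic expansion $\sum_j\psi^{[j]}(k)\ell^j$, with

$$
\psi^{[j]}=\psi_j(0)N_j+\big(\text{a linear combination of }N_0,\dots,N_{j-1}\text{ and their derivatives}\big). \tag{A.4}
$$

The coefficients of the combination are polynomials in $k$. At $\ell=0$,

$$
C=z\coth z=\sum_{i\ge0}\frac{2^{2i}B_{2i}}{(2i)!}z^{2i},\qquad \Lambda=\frac{z\coth z-1}{z}.
$$

Every Bernoulli number $B_{2i}$ is nonzero. Thus $C_j(0)\ne0$ for even $j$, and $\Lambda_j(0)\ne0$ for odd $j$.

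**Step 4: induction.** Call a smooth function *flat* if it and all its derivatives vanish at $k_0$. For $k\in\mathcal K$ near $k_0$, equations (A.3) hold along a sequence $\ell\downarrow0$. Their two sides therefore have the same expansion coefficients at $k$. Such $k$ accumulate at $k_0$, so each difference of coefficients is flat.

At order zero, both left sides vanish because $N_0=0$. Hence $\alpha_+$ and $\alpha_-$ are flat, and so is every expansion coefficient of the right sides. In particular, every $C^{[j]}$ is flat.

At order one, the second equation shows that $N_1$ is flat. Since $\langle z\rangle$ involves only $N_0$ and $N_1$, all its coefficients are flat. The second equation then shows that every $\Lambda^{[j]}$ is flat.

Apply (A.4) inductively, with $\psi=C$ for even $j$ and $\psi=\Lambda$ for odd $j$. Every $N_j$ is flat, so $N_j(k_0)=0$ for all $j$.

The two positive measures that define $\Delta_{k_0}$ thus have the same moments. The second has a finite moment generating function near zero, so it is determined by its moments. Hence $\Delta_{k_0}=0$. ∎

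### A.3 Discrete Covariates - Proof of Theorem 2

We use a theorem of Ostrowski (1946); see also Kolchin (1968).

> Let $\mathbb K$ be a field of meromorphic functions on $\mathbb C$ that contains the constants and is closed under differentiation. If meromorphic functions $u_1,\dots,u_m$ have derivatives in $\mathbb K$ and are algebraically dependent over $\mathbb K$, then some nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

The next lemma is a routine consequence, which we prove for completeness.

**Lemma A.3.** *For distinct reals $v_1,\dots,v_m$, the functions $\Phi(t-v_i)$ are algebraically independent over $\mathbb C$.*

**Proof.** Let $\mathbb K$ be generated over $\mathbb C$ by $t$ and the functions $e^{pt^2+qt}$ with $p,q$ real. Keep the dominant exponential in the numerator and denominator of a nonzero element. As $t\to-\infty$, that element has the form

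$$
R(t)\,e^{pt^2+qt}\big(1+O(e^{-\eta|t|})\big),
$$

with $R$ rational and $\eta>0$.

A nontrivial combination of the $\Phi(t-v_i)$ is a nonzero constant times $\Phi(t-v)(1+O(e^{-\eta|t|}))$, where $v$ is the smallest shift that appears. Suppose it lies in $\mathbb K$. Since $\Phi(-x)/\phi(x)\sim1/x$, this ratio then equals a rational function up to an exponentially small relative error as $x\to\infty$.

Its asymptotic series would therefore converge for large $x$. But that series is $\sum_j(-1)^j(2j-1)!!\,x^{-2j-1}$, which diverges. Ostrowski's theorem gives the claim. ∎

**Lemma A.4.** *Let $v$ range over $m$ distinct reals, and let $F_v$ be real functions. Let $b_1,\dots,b_{m+2}$ be distinct, and let $A\subset(-\infty,\min_ib_i)$ have a finite accumulation point. Suppose that, for constants $c_i$,*

$$
\sum_v\phi(b_i-v)\,\frac{F_v(b_i)-F_v(a)}{\Pi_v(a,b_i)}=c_i\qquad\text{for all } i\text{ and all }a\in A. \tag{A.5}
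$$

*Then there are constants $p_v,q_v$ such that $F_v(t)=p_v+q_v\Phi(t-v)$ at every $b_i$ and at all but countably many points of $A$.*

**Proof.** Write $\zeta_{iv}=\Phi(b_i-v)$, $w_{iv}=\phi(b_i-v)$, and $G_{iv}=F_v(b_i)$. For each $v$, the $\zeta_{iv}$ are distinct. With indeterminates $z_v$, form the $(m+2)\times(m+1)$ matrix whose $i$th row is

$$
\left(\Big(\frac{w_{iv}}{\zeta_{iv}-z_v}\Big)_v,\ \ \sum_v\frac{w_{iv}G_{iv}}{\zeta_{iv}-z_v}-c_i\right).
$$

At $z_v=\Phi(a-v)$ with $a\in A$, it annihilates the vector $((F_v(a))_v,-1)$. So all its maximal minors vanish there. After clearing denominators, each minor is an entire function of $a$ and hence vanishes for all $a$. By Lemma A.3, it vanishes as a rational function of $z$.

Choose a row $j$ and a one-to-one map $\pi$ from the values $v$ to the other rows. In the minor formed by these $m+1$ rows, multiply row $\pi(v)$ by $(\zeta_{\pi(v)v}-z_v)/w_{\pi(v)v}$. Then let $z_v\to\zeta_{\pi(v)v}$ for every $v$.

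Row $\pi(v)$ tends to the $v$th unit vector followed by $G_{\pi(v)v}$, and row $j$ has a finite limit. Since the determinant is zero,

$$
\sum_vw_{jv}\,\frac{G_{jv}-G_{\pi(v)v}}{\zeta_{jv}-\zeta_{\pi(v)v}}=c_j. \tag{A.6}
$$

There are $m+1$ rows other than $j$. Given $v$ and any two of these rows, we can therefore find two maps $\pi$ that send $v$ to those rows and agree elsewhere. Subtracting their equations (A.6) shows that $(G_{jv}-G_{iv})/(\zeta_{jv}-\zeta_{iv})$ does not depend on $i\ne j$. Hence $G_{iv}=p_v+q_v\zeta_{iv}$ for all $i$, and $c_j=\sum_vw_{jv}q_v$ for all $j$.

Substituting in (A.5) gives

$$
\sum_v\frac{w_{iv}}{\zeta_{iv}-\Phi(a-v)}\big\{p_v+q_v\Phi(a-v)-F_v(a)\big\}=0 .
$$

The same rescaling and limit show that $\det(w_{iv}/(\zeta_{iv}-z_v))_{i\le m,\,v}$ is a nonzero rational function. By Lemma A.3 and analyticity, it vanishes at $z_v=\Phi(a-v)$ for at most countably many $a$. At every other $a\in A$, the terms in braces are zero. ∎

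**Proof of Theorem 2.** If the Tobit passes, then $f$ equals the finite normal mixture $g$ on some interval with rational endpoints. This restriction of $g$ determines $g$ on $\mathbb R$ by analyticity. It then determines $\sigma$ through the tails and $\mu$ through Lemma A.2.

Only finitely many $\beta$ produce a given finite set of index values. So only countably many triples $(\beta,\sigma,\mu)$ occur, and it suffices to treat one.

Let $m$ be the number of index values, and put

$$
\mu_v=\mu(\{v\}),\qquad F_v(t)=\mathbb P(V=v,\ n\le t),\qquad \Gamma_v(a,b)=F_v(b)-F_v(a)-\mu_v\Pi_v(a,b).
$$

Let $S$ be the Borel set of pairs $a<b$ at which (A.1) holds, $f(a)=g(a)$, and some $\Gamma_v(a,b)\ne0$. We show that $S$ is null.

Suppose not. We use the averaging argument of Kővári, Sós, and Turán (1954). By Tonelli's theorem, with $|\cdot|$ denoting Lebesgue measure,

$$
\int\big|\{a:(a,b_i)\in S\text{ for all }i\}\big|\,db_1\cdots db_{m+2}=\int\big|\{b:(a,b)\in S\}\big|^{m+2}da>0 .
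$$

So there are distinct $b_1,\dots,b_{m+2}$ and a set $A$ of positive measure with $(a,b_i)\in S$ for all $a\in A$ and all $i$. Lemma A.4 applies with $c_i=R_+(b_i)$. Remove its exceptional points from $A$.

Each $F_v$ is continuously differentiable, so $F_v'(a)=q_v\phi(a-v)$ at every non-isolated point of $A$. At these points,

$$
\sum_vq_v\phi(a-v)=f(a)=\sum_v\mu_v\phi(a-v).
$$

The outer expressions are entire, so they agree everywhere. Distinct translates of $\phi$ are linearly independent, so $q_v=\mu_v$. Then $\Gamma_v(a,b_i)=0$ for all $v$, contradicting the definition of $S$.

Thus all $\Gamma_v$ vanish at almost every passing pair, which is (2). The zeros of a $C^1$ function at which its gradient is nonzero lie on countably many $C^1$ curves and form a null set. So the gradients of all $\Gamma_v$ also vanish at almost every passing pair. This says that ability is normal at $a$ and at $b$. ∎

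### A.4 Several Truncation Windows - Proof of Theorem 3

For nearby pairs $(\varepsilon,h)$, the intervals $(a-h,a)$ overlap. By Lemma A.2, $\mu$ is locally constant in $(\varepsilon,h)$, and hence constant on the rectangle. By the definition of $\mu$, for every bounded Borel set $G$,

$$
\mathbb P(V\in G,\ l<n<r)=\int_G\Pi_v(l,r)\,\mu(dv),\qquad (l,r)=(k-\varepsilon s_0-h,\ k-\varepsilon s_1+h).
$$

The map $(\varepsilon,h)\mapsto(l,r)$ has determinant $-(s_0+s_1)\ne0$, so this identity holds on an open set of $(l,r)$. Differentiating in each endpoint gives

$$
\mathbb E[\mathbb I\{V\in G\}f(t\mid X)]=\int_G\phi(t-v)\,\mu(dv)\qquad\text{at }t=l\text{ and }t=r.
$$

Both sides are continuous in $t$. Letting $\varepsilon\downarrow0$ gives the identity at $k\pm h$ for $0<h<\bar h$, and then at $k$. ∎

### A.5 Consistency Without Fit - Proofs of Theorem 4 and Corollary 1

**Lemma A.5.** *Let $\rho$ be a finite signed measure with compact support. If $L(t)=\int e^{tv}\rho(dv)$ is $O(e^{-\eta t^2})$ as $t\to-\infty$ for some $\eta>0$, then $\rho=0$.*

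**Proof.** For $M>0$, the entire function $e^{-Mz}L(z)$ has exponential type. It is bounded on the negative real axis, and on the imaginary axis it is bounded by the total variation $\|\rho\|$.

The Phragmén–Lindelöf principle makes it bounded in both left quadrants. A second application bounds it by $\|\rho\|$ in the left half-plane. Letting $M\to\infty$ gives $L=0$, and so $\rho=0$. ∎

**Proof of Theorem 4.** Write $\theta=(\gamma,\tau)$ and $Q_{a,b}(\theta)=Q(\gamma,\tau,0)$. Allow $a=-\infty$, which gives the left-censored Tobit. Let $\theta(a,b)$ maximize $Q_{a,b}$, and put $\theta(b)=\theta(-\infty,b)$.

In Steps 1 and 2, $b$ is fixed and $a\to-\infty$. Constants, including $\eta>0$, may depend on $b$ and change from line to line.

**Step 1: convergence of the coefficients.** The function $Q_{a,b}$ is the sum of $-\frac12\mathbb E[(\tau n-X\gamma)^2\mathbb I\{n>b\}]$ and concave terms. It is therefore strongly concave, uniformly in $a$ and locally uniformly in $b$. Its gradient is continuous in $b$, so $\theta(b)$ is continuous. Since $X$ is bounded, strong concavity also gives

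$$
|\theta(a,b)-\theta(b)|\le K\big|\nabla Q_{a,b}(\theta(b))-\nabla Q_{-\infty,b}(\theta(b))\big|
=O\Big(\mathbb E[(1+n^2)\mathbb I\{n<a\}]+e^{-\eta a^2}\Big). \tag{A.7}
$$

In particular, $\theta(a,b)\to\theta(b)$.

Because $e^*=\varepsilon$, the point $(\theta(a,b),0)$ maximizes $Q$. Without the normalization $\sigma=1$, equation (A.2) reads

$$
\mathbb E[(X\gamma-\tau n)\mathbb I\{n<a\}]
=\mathbb E\left[\frac{\mathbb I\{a\le n\le b\}\,\phi(\tau a-X\gamma)}{\Phi(\tau b-X\gamma)-\Phi(\tau a-X\gamma)}\right]
\quad\text{at }\theta=\theta(a,b). \tag{A.8}
$$

The right side is $O(e^{-\eta a^2})$, and the left side eventually exceeds $\mathbb P(n<a)$. So $\mathbb P(n<a)=O(e^{-\eta a^2})$. By (A.7),

$$
\theta(a,b)-\theta(b)=O(e^{-\eta a^2}).
$$

**Step 2: a tail identity.** Replacing $\theta(a,b)$ by $\theta(b)$ multiplies each side of (A.8) by $1+O(e^{-\eta a^2})$. Dropping $\Phi(\tau a-X\gamma)$ from the denominator has the same effect. Extending the indicator on the right to $\{n\le b\}$ adds at most $\phi(\tau(b)a)\,e^{K|a|}\,\mathbb P(n<a)$. Therefore

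$$
\mathbb E\big[(X\gamma(b)-\tau(b)n)\,\mathbb I\{n<a\}\big]
=\phi(\tau(b)a)\left\{\int e^{\tau(b)av}\,\nu_b(dv)+O(e^{-\eta a^2})\right\}, \tag{A.9}
$$

where

$$
\nu_b(dv)=\frac{e^{-v^2/2}\ \mathbb P(X\gamma(b)\in dv,\ n\le b)}{\Phi(\tau(b)b-v)} .
$$

Since $f(t\mid x)>0$, the measure $\nu_b$ has the same compact support as $X\gamma(b)$. The term in braces in (A.9) thus lies between $e^{-K|a|}$ and $e^{K|a|}$.

**Step 3: the coefficients are constant.** For two values $b$ and $b'$, the ratio of the left sides of (A.9) tends to $\tau(b)/\tau(b')$. The ratio of the right sides is

$$
\exp\big\{-\tfrac12\big(\tau(b)^2-\tau(b')^2\big)a^2+O(|a|)\big\}.
$$

So $\tau(b)$ is a constant $\tau$.

The left side of (A.9) is linear in $\theta(b)$. By Lemma A.5, for any finite linear relation,

$$
\sum_ic_i\,\theta(b_i)=0\quad\Longrightarrow\quad\sum_ic_i\,\nu_{b_i}=0. \tag{A.10}
$$

The measures $\nu_b$ therefore span a space of dimension at most $d+2$. We treat the three cases of the theorem in turn.

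1. If $X$ has finite support, a basis of this space is supported on a finite set. So for each $x$ in the support, $x\gamma(b)$ takes finitely many values. It is continuous in $b$, hence constant. By full rank, $\gamma(b)$ is constant.
2. Suppose $d=1$. Measures whose supports have distinct maxima are linearly independent, and the same holds for minima. So $x\gamma(b)$ takes finitely many values at each of the two extreme points of the support of $X$. By continuity, $\gamma(b)$ is again constant.
3. In the third case $\theta(a,b)$ is constant by hypothesis, and so is its limit $\theta(b)$.

**Step 4: normality.** Now $\theta(b)=(\gamma,\tau)$ is constant. By (A.10), $\nu_b$ equals a fixed measure $\nu$. Thus

$$
\mathbb P(X\gamma\in dv,\ n\le b)=\Phi(\tau b-v)\,e^{v^2/2}\nu(dv)\qquad\text{for all }b.
$$

Letting $b\to\infty$ identifies $e^{v^2/2}\nu(dv)$ as the distribution of $X\gamma$. The theorem follows with $\beta=\gamma/\tau$ and $\sigma=1/\tau$. ∎

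**Proof of Corollary 1.** The criterion (1) is a finite sum of analytic functions of $(a,b,\gamma,\tau,\delta)$, multiplied by partial moments of the $f(\cdot\mid x)$. These partial moments are analytic in $a$ and $b$. The Hessian in $(\gamma,\tau,\delta)$ is negative definite.

By the analytic implicit function theorem, $e^*(k,\varepsilon)-\varepsilon$ is real analytic on $\mathbb R\times(0,\infty)$. Its zero set is therefore null unless it vanishes identically, and in that case Theorem 4 applies. ∎

### A.6 Finitely Many Tax Schedules - Proof of Theorem 5

**Part (i).** Let $m=d+2+2J(d+3)$. Choose bounded Borel sets $\mathcal C_1,\dots,\mathcal C_m$ of covariate values, with probabilities $p_i>0$, whose index values lie in disjoint intervals. We look for

$$
f(t\mid x)=\phi(t-x\beta)+\sum_i\mathbb I\{x\in\mathcal C_i\}\,D_i'(t)/p_i,
$$

where $D=(D_1,\dots,D_m)$ is real analytic and vanishes at $\pm\infty$.

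*Linear restrictions.* First impose the $d+1$ restrictions

$$
\sum_iD_i(t)\,\mathbb E[X\mid X\in\mathcal C_i]=0\qquad\text{for all }t. \tag{A.11}
$$

The constant coordinate gives $\sum_iD_i=0$, so the unconditional distribution of $n$ is unchanged.

For an ability $t\notin[a,b]$, the log-likelihood is an affine function of $x$ minus $(x\gamma)^2/2$. By (A.11), the perturbation does not change the expectation of the affine part. It therefore adds to $Q$ exactly

$$
\sum_i\{D_i(b)-D_i(a)\}\ \mathbb E\big[\log p_X(a,b)+\tfrac12(X\gamma)^2\ \big|\ X\in\mathcal C_i\big]. \tag{A.12}
$$

Let $H_i(a,b)\in\mathbb R^{d+3}$ be $b-a$ times the gradient of this conditional expectation at $(\gamma,\tau,\delta)=(\beta,1,0)$. The function

$$
\frac{\Pi_v(a,b)}{b-a}=\int_0^1\phi\big(a+r(b-a)-v\big)\,dr
$$

is entire and positive at real arguments, and $\mathcal C_i$ is bounded. So $H_i$ extends to a real-analytic function on $\mathbb R^2$.

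For each schedule, let $a(\varepsilon)=k_j-\varepsilon s_{0j}$ and $b(\varepsilon)=k_j-\varepsilon s_{1j}$, now for all real $\varepsilon$. Impose, for all $t$,

$$
\sum_iD_i(t)\,H_i\big(a(\varepsilon),b(\varepsilon)\big)=0
\quad\text{at }\ \varepsilon=\frac{k_j-t}{s_{0j}}\ \text{ and at }\ \varepsilon=\frac{k_j-t}{s_{1j}}, \tag{A.13}
$$

omitting a restriction whose denominator is zero. Finally, require $D(k_j)=0$ for all $j$. This handles an endpoint that does not move with $\varepsilon$.

Under these restrictions, the gradient of (A.12) at $(\beta,1,0)$ vanishes for every schedule and every $\varepsilon>0$.

*An analytic solution.* Equations (A.11) and (A.13) are at most $m-1$ homogeneous linear equations in $m$ unknowns. Their coefficients belong to the integral domain of real-analytic functions on $\mathbb R$. They therefore have a nonzero analytic solution $u(t)$.

Multiplying or dividing by powers of $t-k_j$, we may assume that $u(k_j)=0$ and $u'(k_j)\ne0$ for every $j$. Set

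$$
D(t)=\lambda(t)u(t),\qquad \lambda(t)=\int_{t^2}^\infty e^{-s-\omega(s)}\,ds,
$$

where $\omega$ is entire with nonnegative Taylor coefficients. Then $\lambda$ is positive and analytic, and $\lambda+|\lambda'|\le2e^{-\omega(t^2)}$.

Any continuous function on $[0,\infty)$ is dominated by some such $\omega$. We may therefore choose $\omega$ so that $D$ vanishes at infinity and

$$
|D_i'(t)|\le\tfrac12\,p_i\inf_{x\in\mathcal C_i}\phi(t-x\beta).
$$

Each $f(\cdot\mid x)$ is then a positive analytic density, and Assumption 1 holds.

*Verification.* Under the unperturbed normal model, $(\beta,1,0)$ is a stationary point of $Q$. It remains stationary after the perturbation, so by strong concavity it is the unique maximizer. The unconditional distribution is unchanged, so the fit is exact.

The sets $\mathcal C_i$ have disjoint index values, so ability is normal at $t$ exactly when $D'(t)=0$. The function $D'$ is analytic and nonzero at each $k_j$. Its zeros thus form a discrete set that contains no $k_j$.

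**Part (ii).** Since $s_1=0<s_0$, we have $b=k$, and $a$ ranges over $(-\infty,k)$ as $\varepsilon$ varies. By (A.1), Lemma A.4 applies with

$$
F_v(t)=\mathbb P(V=v,\ n\le t),\qquad b_i=k_i,\qquad A=(-\infty,\min_ik_i).
$$

By continuity, $F_v(t)=p_v+q_v\Phi(t-v)$ on all of $A$. The fit gives $f=g$ on $A$, so $q_v=\mathbb P(V=v)$ by linear independence. Differentiating shows that ability is normal at every point of $A$. ∎
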